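# Limits of Stage-Aggregation in Multistage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stage-aggregation brackets the optimal value of a multistage stochastic program by two programs that observe the data on a subset of the dates only. We ask how small this subset can be. We consider programs with deterministic constraints, enforced almost surely, whose costs are concave and Lipschitz in a bounded Markov martingale with at most $m$ values per stage. After normalization, $2^{O(m^2\log m)}\varepsilon^{-24m}$ well-chosen dates give accuracy $\varepsilon$, whatever the horizon, the transition probabilities and the number of decisions. Conversely, for small fixed $\varepsilon$, $2^{\Omega(m)}$ dates can be necessary, even for linear programs with scalar data. In particular, for infinitely many horizons $T$ there is such a program with $O(\log T)$ values per stage in which every way of discarding two percent of the dates spoils the upper bound by an absolute constant.

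**Key words.** stochastic programming, aggregation, bounds, scenario lattices, nonhomogeneous Markov chains

## 1 Introduction

A planning problem may have thousands of decision dates, whereas a scenario tree can branch on only a few of them. One therefore selects some dates and lets information arrive on these alone. Building on work of Birge [2] and Wright [20], Kuhn [8] showed how to do so with a guarantee when the data form a Markov martingale. Postponing each observation to the next selected date gives an upper bound on the minimal cost, and advancing it gives a lower bound. The two bounds hold for every selection of dates, but [8] does not say how many dates are needed to make them close.

Let us review what is known. For a fixed problem in continuous time, Kuhn [9] proves that the gap vanishes as the selection is refined. Models that limit the number of plan revisions are studied in [1, 19], and bounding techniques in general are surveyed in [12]. Stability theory shows that optimal values depend on the flow of information as well as on the values of the data [6, 15]. For Markovian problems it yields error estimates in terms of a distance between processes [7]. Such problems are often posed on *scenario lattices*, which are Markov chains with finitely many states per stage [11]. We are not aware of an earlier bound on the number of dates for general lattices that is uniform in the horizon and the transition probabilities, nor of an exponential lower bound.

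The contribution of this article is to show that the width $m$ of the lattice governs the number of dates. We treat programs with deterministic constraints and with costs that are concave and Lipschitz in a bounded Markov martingale. At a small fixed accuracy, the worst-case number $S$ of dates over all horizons satisfies

$$\Omega(m)\;\le\;\log S\;\le\;O(m^2\log m).$$

The lower bound shows that the hypotheses of [8], even with bounded scalar data and a unit Lipschitz constant, permit no error estimate that tends to zero with $S$ uniformly in the horizon. The upper bound shows that bounded width restores such an estimate, with no assumption of stationarity, mixing or smoothness. Our constants are far too large for practical use, and the two exponents do not match.

Several ideas come from elsewhere. The lower bound nests the polynomial equality test of communication complexity [10]. It is related in spirit to the example of Gensbittel, Pęski and Renault [4], in which beliefs of arbitrarily high order affect the value of a zero-sum game. The upper bound is inspired by the decomposition of finite nonhomogeneous chains due to Blackwell and Sonin [3, 16]. It uses iterated Kantorovich distances [15, 18], a separation condition from clustering [14], and repeated halving as in discrepancy theory [13]. Our variation estimate is an analogue of Steinberger's bound for branching programs of small width [17].

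Section 2 specifies the programs and their aggregations. Section 3 constructs the hard instances, Sect. 4 proves the upper bound, and Sect. 5 concludes. Appendix A contains the variation estimate.

## 2 Problem Formulation

Decisions are taken on the dates $t=0,\dots,T$. The data process $\eta$ is a Markov martingale with values in a closed convex subset $\Theta$ of a finite-dimensional normed space. It has *width at most $m$* if each $\eta_t$ takes at most $m$ values. Writing $x^t=(x_0,\dots,x_t)$, we consider

$$V=\inf\Big\{E\sum_{t=0}^T c_t(x^t,\eta_t)\;:\;x\text{ adapted to }\eta,\ \ x\in\mathcal X\text{ a.s.}\Big\}.$$

The set $\mathcal X$ is deterministic, nonempty, convex and compact. The costs satisfy the regularity conditions of [8, Sect. 2]. In particular, $c_t$ is bounded, convex in $x^t$ and concave in $\eta_t$. To speak of accuracy we must fix a scale.

**Definition 2.1 (Normalization).** *The program is normalized if $\Theta$ has diameter at most 1 and, for each $x\in\mathcal X$, the Lipschitz constants of the functions $c_t(x^t,\cdot)$, $t=0,\dots,T$, sum to at most 1.*

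A *schedule* is a set $D$ of dates containing $0$ and $T$. Let $\downarrow(t)$ be the last date of $D$ not after $t$, and $\uparrow(t)$ the first date of $D$ not before $t$. The aggregated values are

$$U(D)=\inf E\sum_t c_t(x^t,\eta_{\downarrow(t)}),\qquad L(D)=\inf E\sum_t c_t(x^t,\eta_{\uparrow(t)}).$$

Both infima are taken over $x\in\mathcal X$ a.s. In $U(D)$ the decision $x_t$ may depend on the $\eta_s$ with $s\in D$ and $s\le\downarrow(t)$. In $L(D)$ it may depend on those with $s\in D$ and $s\le\uparrow(t)$. Theorems 5.2 and 5.3 of [8] give

$$L(D)\le V\le U(D).$$

In the format of [8], we have assigned all constraints to the last stage. Assigning them to earlier stages leaves $V$ and $U(D)$ unchanged, but it relaxes them to conditional expectations in $L(D)$. Our choice thus gives the best lower bound.

Random constraints are excluded for a reason. Let the martingale $\xi$ start at $0$ and, with probability $1/(2T)$ per step, jump to $\pm1$ and stay there. Minimize the expected average of the $x_t\in[-1,1]$ subject to $x_t\ge\xi_t$. The optimal value is $0$. The upper bounding program of [8] demands $x_t\ge\xi_{\uparrow(t)}$, which forces $x_t=1$ whenever $t\notin D$ and $\xi_{\downarrow(t)}=0$. Its value is therefore at least $\frac12(1-|D|/(T+1))$, although the width is 3.

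## 3 A Lower Bound Based on Nested Fingerprints

We first construct narrow Markov chains that cannot be followed by anyone who is late on many dates. We then turn them into linear programs.

### 3.1 Chains That Are Hard to Follow

Let $F$ be the field with 17 elements, and call the 289 elements of $F^2$ *labels*. To a pair of labels $z=(z',z'')$ and $y=(y',y'')$ attach the polynomial

$$p_{z,y}(s)=z'+z''s+y's^2+y''s^3 .$$

The polynomials of two different pairs agree at no more than three points of $F$.

We define Markov chains $\mathcal M_k$ with $T_k$ steps and a single initial state. Their final states are the labels, and some of their dates are called *critical*. The chain $\mathcal M_0$ draws a uniform label in one step, and date 1 is critical.

The chain $\mathcal M_{k+1}$ draws a uniform label in its first step and then performs two rounds. A round consists of 289 *slots* of $T_k$ steps, one for each label in a fixed order, followed by one hashing step. If the round begins with label $z$, the chain proceeds as follows.

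(i) It waits in state $z$ until the slot of $z$ begins.

(ii) During this slot it runs through $\mathcal M_k$ and obtains a label $y$. It need not store $z$ meanwhile, because the date determines $z$.

(iii) It waits in state $(z,y)$ until the last slot has ended.

(iv) It draws $s\in F$ uniformly and moves to the label $(s,p_{z,y}(s))$.

The critical dates of $\mathcal M_{k+1}$ are those of its 578 slots. Each round ends with a uniform label. Indeed, by induction $z$ and $y$ are independent and uniform, so $p_{z,y}(s)$ is uniform for each $s$.

Thus $\mathcal M_k$ has $578^k$ critical dates, and $T_{k+1}=578\,T_k+3$ gives

$$578^k\le T_k\le \tfrac{580}{577}\,578^k. \tag{3.1}$$

Each level adds at most $289+289^2=83810$ states per date. Hence $\mathcal M_k$ has at most $289+83810k$ states per date, and each state has at most 289 successors.

**Definition 3.1 (Follower).** *Let $Z$ be the chain $\mathcal M_k$, Markovian with respect to a filtration $(\mathcal G_t)$. A follower is an adapted process $\hat Z$ that starts in the initial state and uses only transitions of $\mathcal M_k$ with positive probability. It is late on date $t$ if $\hat Z_t$ is $\mathcal G_{t-1}$-measurable.*

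**Proposition 3.2.** *A follower that is late on a fraction $\alpha$ of the critical dates satisfies $P(\hat Z_{T_k}\ne Z_{T_k})\ge\alpha/4$.*

*Proof.* For $k=0$, a late follower errs with probability $288/289$. Assume the claim for $k$, and consider $\mathcal M_{k+1}$.

Let $z_i$ and $\hat z_i$ be the labels of chain and follower after round $i$, with $i=0$ denoting the initial draw. Set $f_i=P(z_i\ne\hat z_i)$. Let $\alpha_{i,z}$ be the fraction of late dates among the critical dates of slot $z$ in round $i$, and let $\alpha_i$ be its average over $z$. Then $\alpha=(\alpha_1+\alpha_2)/2$.

Let $g_i$ be the probability that the two pairs in (iii) differ in round $i$. They certainly differ if $z_{i-1}\ne\hat z_{i-1}$. Conditionally on $z_{i-1}=\hat z_{i-1}=z$, the induction hypothesis applies to slot $z$. As $z_{i-1}$ is uniform and $\alpha_{i,z}\le1$, we obtain

$$g_i\ge f_{i-1}+\sum_z P(z_{i-1}=\hat z_{i-1}=z)\,\frac{\alpha_{i,z}}4\ge\frac34f_{i-1}+\frac{\alpha_i}4 .$$

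Both pairs are fixed before $s$ is drawn. If they differ, the follower can reach the chain's new label only if the two polynomials agree at $s$. Hence $f_i\ge\frac{14}{17}g_i$. Since $\frac34(\frac{14}{17})^2=\frac{147}{289}>\frac12$, it follows that

$$f_2\ge\frac{147}{289}\cdot\frac{\alpha_1}4+\frac{14}{17}\cdot\frac{\alpha_2}4\ge\frac{\alpha_1+\alpha_2}8=\frac\alpha4 .\qquad\square$$

### 3.2 Linear Programs with Scalar Data

**Theorem 3.3.** *For each $k\ge1$ there is a normalized linear program with horizon $T=T_k$ and $O(k)$ variables per stage, driven by a scalar Markov martingale of width at most $10^5k$, such that every schedule $D$ satisfies*

$$U(D)-V\ \ge\ 2\cdot10^{-6}\,\big(0.99-|D|/T\big).$$

*Only the cost of the last stage is random.*

*Proof.* Let $Z$ be the chain $\mathcal M_k$, and put $\Theta=[-\frac12,\frac12]$ and $\beta=10^{-9}$. Give the labels the distinct values $v(y)\in\{-\frac12+i/289: 0\le i\le288\}$.

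Add an absorbing state $*$ with $v(*)=\frac12$. Let $Z^*$ follow $Z$, except that from state $z$ on date $t$ it is diverted to $*$ with a probability $\beta_t(z)\in(0,\beta/T)$, using independent coin tosses. Then $Z^*=Z$ with probability at least $1-\beta$.

Put $h_t(z)=E[v(Z^*_T)\mid Z^*_t=z]$. For $z\ne *$ we have $h_t(z)=(1-\beta_t(z))\bar h+\beta_t(z)/2$, where $\bar h<\frac12$ is an average of values of $h_{t+1}$. Going backward in time, we can therefore choose the $\beta_t(z)$ so that every $h_t$ is injective. Then $\eta_t=h_t(Z^*_t)$ is a Markov martingale with the same filtration as $Z^*$. Its width is at most $290+83810k\le10^5k$.

Let $\mathcal X$ be the polytope of unit flows from the initial state along the transitions of $\mathcal M_k$. The decision $x_t$ is the flow on the transitions from date $t-1$ to date $t$. Denote by $w_y$ the flow that ends in label $y$. The only cost is

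$$c_T=\sum_y w_y\big(v(y)^2-2v(y)\eta_T\big)=\sum_y w_y\big(v(y)-\eta_T\big)^2-\eta_T^2 .$$

It is linear in $x_T$, and affine and 1-Lipschitz in $\eta_T$. Sending the whole flow along $Z^*$, and arbitrarily after a diversion, shows that

$$V+E\eta_T^2\le\beta .$$

Now take any policy that is feasible for $U(D)$. Let $\hat Z$ leave its current state along a transition chosen with probability proportional to its flow. The independent random numbers used for these choices are included in $\mathcal G_0$, and $\mathcal G_t$ also contains the histories of $Z$ and $Z^*$.

Then $\hat Z$ is a follower of $Z$ that is late on every date outside $D$. Given the paths of $Z$ and $Z^*$, it ends in $y$ with probability $w_y$. By (3.1), it is late on a fraction $\alpha\ge0.994-|D|/T$ of the critical dates. Distinct labels have values at least $1/289$ apart, so proposition 3.2 yields

$$U(D)+E\eta_T^2\ge289^{-2}\,(\alpha/4-\beta).$$

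Hence $U(D)-V\ge2\cdot10^{-6}\alpha-2\beta$, which implies the claim. $\square$

The argument applies to every policy that takes in no new information outside $D$. No other method of constructing such policies can therefore avoid the loss, even if it chooses $D$ with full knowledge of the program.

## 4 An Upper Bound Based on Imitation

This section shows that narrow chains can always be aggregated.

**Theorem 4.1.** *Let $m\ge2$ and $0<\varepsilon\le1$, and let $\eta$ be a Markov martingale of width at most $m$ on any finite horizon. There is a schedule $D$, depending only on $\varepsilon$ and the law of $\eta$, with*

$$|D|\le\big\lceil(10m)^{144m^2}\varepsilon^{-24m}\big\rceil,$$

*such that $U(D)-L(D)\le\varepsilon$ for every normalized program driven by $\eta$.*

We will remove half of the dates at a small cost and then repeat. To remove dates, we let a planner with delayed information simulate a second copy of the chain, which he knows in advance and which ends near the true one. He then acts as a clairvoyant planner would act on the copy.

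### 4.1 Reduction to Terminal Costs

Let $Z_0,\dots,Z_T$ be a Markov chain with kernels $P_t$ and disjoint state sets $\mathcal Z_t$, each of size at most $m$. A *terminal problem* consists of a finite nonempty set $\mathcal A$ of action sequences $a=(a_0,\dots,a_T)$ and a cost $C:\mathcal A\times\mathcal Z_T\to\mathbb R$ with $|C(a,z)-C(a,z')|\le1$.

Let $v^\downarrow(D)$ and $v^\uparrow(D)$ be the minima of $E\,C(a,Z_T)$ over $\mathcal A$-valued policies, with information restricted as in $U(D)$ and $L(D)$, respectively. Define

$$\gamma(Z,D)=\sup\big(v^\downarrow(D)-v^\uparrow(D)\big),$$

where the supremum ranges over all terminal problems.

**Proposition 4.2.** *If $\eta$ has finite width, every normalized program satisfies $U(D)-L(D)\le\gamma(\eta,D)$.*

*Proof.* Take a policy $x$ that is feasible for $L(D)$. Choose an affine majorant $o_t+\langle g_t,\cdot\rangle$ of $c_t(x^t,\cdot)$ that is exact at $\eta_{\uparrow(t)}$, with $\|g_t\|$ at most the Lipschitz constant of $c_t(x^t,\cdot)$. It exists because a concave Lipschitz function has a concave extension to the whole space with the same constant.

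Put $a_t=(x_t,o_t,g_t)$, let $\mathcal A$ be the finite set of sequences that occur, and define

$$C(a,z)=\sum_t\big(o_t+\langle g_t,z\rangle\big).$$

By definition 2.1 this is a terminal problem. By the martingale property, $E\,C(a,\eta_T)$ equals the cost of $x$ in $L(D)$. So $v^\uparrow(D)$ is at most this cost.

For any delayed $\mathcal A$-valued policy $\hat a$, the martingale property also gives

$$E\,C(\hat a,\eta_T)=E\sum_t\big(\hat o_t+\langle\hat g_t,\eta_{\downarrow(t)}\rangle\big)\ge E\sum_tc_t(\hat x^t,\eta_{\downarrow(t)})\ge U(D).$$

Thus $v^\downarrow(D)\ge U(D)$. Taking the infimum over $x$ completes the proof. $\square$

Terminal problems are solved by backward induction on functions $W(a,z)$ of the past actions and the current state. Let $M_t$ denote minimization over the admissible $a_t$, and let $P_t$ act on the state. Without aggregation, the optimal value is the mean of $M_0P_1M_1\cdots P_TM_TC$. For consecutive dates $u<u'$ of $D$, the factor $P_{u+1}M_{u+1}\cdots P_{u'}M_{u'}$ is replaced by

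$$M_{u+1}\cdots M_{u'-1}\,P_{u+1}\cdots P_{u'}\,M_{u'}\qquad\text{or}\qquad P_{u+1}\cdots P_{u'}\,M_{u+1}\cdots M_{u'} \tag{4.1}$$

to obtain $v^\downarrow(D)$ or $v^\uparrow(D)$, respectively. Since $P_tM_sW\le M_sP_tW$, the unaggregated value lies between these two.

All these operators are monotone, and $M_t$ commutes with adding a function of the state. This gives a rule that we use repeatedly.

**(R)** If an intermediate function on date $t$ increases by at most $e(z)$, uniformly in the actions, then the function on an earlier date $s$ increases by at most $E[e(Z_t)\mid Z_s]$.

Let $Z|_D$ be the chain observed on $D$. For schedules $D'\subset D$ we have

$$\gamma(Z,D')\le\gamma(Z,D)+2\gamma(Z|_D,D'). \tag{4.2}$$

To see this, merge all actions with the same $\downarrow(t)$. The delayed problem for $D$ becomes a terminal problem for $Z|_D$, whose delayed version for $D'$ has value $v^\downarrow(D')$. Hence $v^\downarrow(D')-v^\downarrow(D)\le\gamma(Z|_D,D')$. Merging by $\uparrow(t)$ bounds $v^\uparrow(D)-v^\uparrow(D')$ in the same way.

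### 4.2 Distances between States

Let $\rho_T$ be the discrete metric on $\mathcal Z_T$. Recursively, let $\rho_{t-1}(y,y')$ be the Kantorovich distance, with respect to $\rho_t$, between $P_t(y,\cdot)$ and $P_t(y',\cdot)$. Call a function $W(a,z)$ on date $t$ *regular* if it is 1-Lipschitz in $z$ for $\rho_t$, for every $a$. The cost $C$ is regular, and the operators $P_t$ and $M_s$ preserve regularity.

Both $\mathcal Z_{t-1}$ and $\mathcal Z_t$ embed isometrically into the Kantorovich space of $\mathcal Z_t$, through $y\mapsto P_t(y,\cdot)$ and $z\mapsto\delta_z$. Gluing the resulting spaces $\mathcal Z_{t-1}\cup\mathcal Z_t$ along their common parts gives a pseudometric $d$ on $\mathcal Z=\bigcup_t\mathcal Z_t$ that extends every $\rho_t$. Set

$$\ell_t=E\,d(Z_{t-1},Z_t),\qquad \Phi(t)=\ell_1+\dots+\ell_t .$$

Then $E\,d(Z_s,Z_t)\le\Phi(t)-\Phi(s)$ for $s\le t$. Moreover, $\ell_t=E\rho_t(Z_t,Z_t')$, where $Z_t'$ is a conditionally independent copy of $Z_t$ given $Z_{t-1}$.

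**Proposition 4.3.** *For $T\ge2$ we have $\Phi(T)\le\Lambda:=(34m^2\log_2T)^m$.*

*Proof.* See Appendix A. $\square$

For $r>0$, let $j_t(r)$ be the least size of a nonempty set $\mathcal C\subset\mathcal Z$ with $E\,d(Z_t,\mathcal C)\le r$. This number lies between $1$ and $m$ and is nonincreasing in $r$.

### 4.3 One Window

Fix an integer $B\ge24$ and a number $r>0$, and put $b=Br$ and $R=B^3r$. Call date $t$ *good* if $j_t(r)=j_t(R)$.

A *window* is a sequence of good dates $u_0<\dots<u_K$ with $1\le K\le2B$ and $\Phi(u_K)-\Phi(u_0)\le Bb$. Each block $(u_{k-1},u_k]$ is declared *open* or *closed*, and closed blocks must satisfy $\Phi(u_k)-\Phi(u_{k-1})\le b$. We remove the interior dates of the closed blocks and keep all others.

Given a function $W$ on date $u_K$, let $W^\downarrow$ and $W^\uparrow$ be the functions on date $u_0$ obtained from the delayed and the anticipating recursion (4.1).

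**Proposition 4.4.** *If $W$ is regular, then*

$$E\max_a\big(W^\downarrow-W^\uparrow\big)(a,Z_{u_0})\le2000\,m^2b .$$

The chain may travel a mean distance $Bb$ in the window, so this estimate gains a factor of order $B/m^2$.

*Proof. Step 1: classes.* Let $j=j_{u_0}(r)$, attained by $\mathcal C_0=\{c_1,\dots,c_j\}$. Since $E\,d(Z_{u_k},\mathcal C_0)\le r+Bb\le R$ and $u_k$ is good, there is a set $\mathcal C_k$ of at most $j$ centers with $E\,d(Z_{u_k},\mathcal C_k)\le r$. Assign each state on date $u_k$ to a nearest center. The states assigned to one center form a *class*.

Suppose that $j\ge2$. Let $Y_0$ be the class of $Z_{u_0}$, and put

$$\pi_i=P(Y_0=i),\qquad \Delta(i,i')=d(c_i,c_{i'}),\qquad\sigma_i=\min_{i'\ne i}\Delta(i,i').$$

Deleting $c_i$ raises $E\,d(Z_{u_0},\mathcal C_0)$ by at most $\pi_i\sigma_i$. As $j_{u_0}(R)=j$, this implies $\pi_i\sigma_i>R-r\ge R/2$. On the other hand,

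$$\pi_i\,d(c_i,\mathcal C_k)\le E\,d(c_{Y_0},\mathcal C_k)\le2r+Bb\le R/8 .$$

So $\mathcal C_k$ contains a center $c_{k,i}$ within distance $\sigma_i/4$ of $c_i$. For $i\ne i'$ and all $k,k'$ we get

$$\tfrac12\Delta(i,i')\le d(c_{k,i},c_{k',i'})\le\tfrac32\Delta(i,i'). \tag{4.3}$$

In particular, $c_{k,1},\dots,c_{k,j}$ are distinct and exhaust $\mathcal C_k$. Let $Y_k\in\{1,\dots,j\}$ be the class of $Z_{u_k}$. By (4.3),

$$b_k:=E\Delta(Y_{k-1},Y_k)\le2\big(\Phi(u_k)-\Phi(u_{k-1})+2r\big).$$

Consequently,

$$b_k\le3b\ \text{ for closed blocks},\qquad G:=\sum_kb_k\le3Bb. \tag{4.4}$$

A jump into or out of class $i$ has length at least $\sigma_i$. The expected number of such jumps is therefore at most $G/\sigma_i\le\theta\pi_i$, where $\theta=6/B\le\frac14$. In particular, $P(Y_k=i)\ge\pi_i/2$ for all $k$. With $q_k(i,i')=P(Y_k=i'\mid Y_{k-1}=i)$ we obtain

$$\sum_k\big(1-q_k(i,i)\big)\le2\theta\le\tfrac12,\qquad\sum_{i,i'}\pi_i\,q_k(i,i')\Delta(i,i')\le2b_k. \tag{4.5}$$

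*Step 2: forgetting the state within its class.* Let $\Pi_k$ be the kernel that redraws $Z_{u_k}$ from its conditional law given its class. In both recursions, replace $P_{u_k+1}$ by $\Pi_kP_{u_k+1}$, successively for $k=0,\dots,K-1$. This preserves the law of the state on each date and the law of each pair $(Y_{k-1},Y_k)$.

When $\Pi_k$ is inserted, all later operators are still the original ones, so it acts on a regular function. It changes this function at $z$ by at most the mean distance from $z$ to a redrawn state. That quantity has expectation at most $2r$.

Finally, extend each $W(a,\cdot)$ to a 1-Lipschitz function on $\mathcal Z$ and replace $W(a,z)$ by its value at the center of the class of $z$. The mean change is at most $r$.

By (R), applied in both directions, each of the resulting functions $\tilde W^\downarrow$ and $\tilde W^\uparrow$ differs from the original one by at most a function of $Z_{u_0}$ with mean $(2K+1)r\le5b$. If $j=1$, the modified cost does not depend on the state, so $\tilde W^\downarrow=\tilde W^\uparrow$ and we are done. Assume from now on that $j\ge2$.

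All modified functions on the dates $u_k$ depend on the state only through its class. The modified problems are thus driven by the following *trajectory*. It starts with $Y_0$. In an open block it follows a path whose law, given the past, depends only on $Y_{k-1}$. In a closed block it reveals only $Y_k$. The sequence $(Y_k)$ is now a Markov chain with kernels $q_k$, and the estimates of Step 1 remain valid for it.

*Step 3: imitation.* We generate the trajectory from inputs that are independent of each other and of $Y_0$. For each open block $k$ and each class $i$, draw a path through the block with the law that applies when $Y_{k-1}=i$.

For each pair $i\ne i'$, take a Poisson process of unit rate on $\mathbb R$. Allot to the closed blocks, in chronological order, consecutive intervals starting at $0$, of lengths

$$\lambda_k(i,i')=q_k(i,i')\,\frac{-\ln q_k(i,i)}{1-q_k(i,i)}\le2q_k(i,i').$$

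The inequality follows from (4.5), and the length is zero if $q_k(i,i)=1$.

In a closed block $k$, the trajectory remains in class $i$ if none of the intervals for the pairs $(i,\cdot)$ contains a point. Otherwise it jumps to the class $i'$ whose interval contains the point of smallest relative position. By the formula for competing exponential clocks, the transition probabilities are $q_k(i,i')$.

Define a second trajectory, with classes $\hat Y_k$ and $\hat Y_0=Y_0$, by the same rules. It uses the same inputs in the open blocks. Its Poisson process for the pair $(i,i')$, however, is the original one shifted to the right by

$$e(i,i')=\max_{k\text{ closed}}\lambda_k(i,i').$$

Given $Y_0$, the two trajectories have the same law. By the choice of $e$, the move of the second trajectory in a closed block depends only on its current class and on points that belong to *earlier* closed blocks or to the negative half-line.

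Let the delayed planner see the points on the negative half-line from the start, the points of each closed block at its end, and all open-block paths as they unfold. At every retained date, the future of the first trajectory given this information depends only on its current state. By backward induction, he still cannot achieve less than $\tilde W^\downarrow$.

Yet he knows the outcome of each closed block of the second trajectory when that block begins. He can therefore apply the optimal anticipating policy to the second trajectory. By (4.3), the terminal cost is $\frac32$-Lipschitz for $\Delta$. Thus, for all $a$ and $i$,

$$(\tilde W^\downarrow-\tilde W^\uparrow)(a,i)\le\tfrac32\,E\big[\Delta(Y_K,\hat Y_K)\mid Y_0=i\big]. \tag{4.6}$$

*Step 4: the error of the imitation.* Let $Y^*$ be the class entered at the first jump of $(Y_k)$, with $Y^*=Y_0$ if there is no jump. Define $\hat Y^*$ likewise.

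The probability of being in class $i$ at index $k-1$ after an earlier jump is at most $\theta\pi_i\le2\theta P(Y_{k-1}=i)$. By the Markov property, the expected total length of all jumps after the first is then at most $2\theta G$. The same holds for $\hat Y$, so

$$E\Delta(Y_K,\hat Y_K)\le E\Delta(Y^*,\hat Y^*)+4\theta G. \tag{4.7}$$

Condition on $Y_0=i$. An *event* is either an open block whose path for class $i$ ends in a class $i'\ne i$, or a Poisson point of a pair $(i,i')$ lying in the range used by at least one trajectory. Its *size* is $\Delta(i,i')$. An event is *shared* unless it is a Poisson point in the range of only one trajectory.

If there is no event, or exactly one event and it is shared, then $Y^*=\hat Y^*$. In every case, $\Delta(Y^*,\hat Y^*)$ is at most the total size of all events. Therefore

$$\Delta(Y^*,\hat Y^*)\le\sum_{\text{events}}\text{size}\cdot\big(1_{\{\text{not shared}\}}+\text{number of other events}\big). \tag{4.8}$$

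The expected number of unshared points for $(i,i')$ is $2e(i,i')$. By (4.4) and (4.5), we have $\pi_ie(i,i')\Delta(i,i')\le12b$. After averaging over $i$, the first part of (4.8) thus contributes at most $24m^2b$.

The events come from independent Poisson processes and independent open blocks, each such block giving at most one event. Hence the second part of (4.8) has expectation at most the expected number of events times their expected total size. The expected number of events with target $i'$ is at most $4\sum_kq_k(i,i')$. By (4.5), the first factor is at most $8\theta$, and the average of the second over $i$ is at most $8G$.

Together with (4.7) and $\theta G\le18b$, this gives

$$E\Delta(Y_K,\hat Y_K)\le24m^2b+68\,\theta G\le(24m^2+1224)\,b .$$

Inserting this into (4.6) and adding the error $10b$ of Step 2 yields $(36m^2+1846)b\le2000m^2b$. $\square$

### 4.4 The Entire Horizon

**Proposition 4.5 (Halving).** *If $T\ge24^{12m}$, there is a schedule $D$ with $|D|-1\le T/2$ and*

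$$\gamma(Z,D)\le g(T):=8000\,m^2\,(816m^4)^m\,T^{-1/(24m)} .$$

*Proof.* Put $B=\lfloor T^{1/(12m)}\rfloor\ge24$ and $r_i=B^{3i}\Lambda/T$ for $i=0,\dots,4m$. For each date $t$, the sequence $j_t(r_i)$ changes at most $m-1$ times. Hence there is an $i<4m$ such that, with $r=r_i$ and $R=r_{i+1}$, at least three quarters of the dates are good. For $b=Br$ we have

$$B\Lambda/T\le b\le\Lambda/B .$$

Partition the dates into *cells* according to the value of $\lfloor\Phi(t)/b\rfloor$. By proposition 4.3 there are at most $T/B+1$ nonempty cells. In each cell, mark the first and the last good date, if there are any, and remove all dates strictly between them. The number of removed dates is at least

$$\tfrac34(T+1)-2(T/B+1)\ge T/2 .$$

The dates $0$ and $T$ are retained. Let $D$ be the resulting schedule.

Group the marked dates according to $\lfloor\Phi(t)/(Bb)\rfloor$. A group meets at most $B$ cells, so each group with at least two dates is a window. Its closed blocks are those whose endpoints lie in the same cell. Every removed date lies in a closed block. The windows are disjoint, and there are at most $\Lambda/(Bb)+1$ of them.

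Given a terminal problem, switch from anticipation to delay in one window at a time. The function at the end of that window is always regular. By proposition 4.4 and (R), each switch raises the value by at most $2000m^2b$. Thus

$$\gamma(Z,D)\le2000m^2\big(\Lambda/B+b\big)\le8000\,m^2\Lambda\,T^{-1/(12m)} .$$

Finally, $\log_2T\le24m^2T^{1/(24m^2)}$ implies $\Lambda\le(816m^4)^mT^{1/(24m)}$. $\square$

*Proof of theorem 4.1.* Put $T^*=(10m)^{144m^2}\varepsilon^{-24m}$, which exceeds $24^{12m}$. Start with the chain $\eta$ and the full schedule, for which $\gamma=0$. As long as the current schedule has at least $T^*$ steps, apply proposition 4.5 to the chain observed on it. This chain again has at most $m$ states per date.

The final schedule $D$ has at most $\lceil T^*\rceil$ dates. The number of steps is at least halved each time, so (4.2) gives

$$\gamma(\eta,D)\le\frac{2g(T^*)}{1-2^{-1/(24m)}}\le96m\,g(T^*)\le(10m)^{6m}(T^*)^{-1/(24m)}=\varepsilon .$$

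The last inequality uses $768000\,m^3\le(877m^2)^m$ for $m\ge2$, and $877\cdot816\le10^6$. The claim now follows from proposition 4.2. $\square$

Let $S(m,\varepsilon)$ be the least number such that every normalized program with data of width at most $m$, on any horizon, has a schedule of at most that size with $U(D)-L(D)\le\varepsilon$.

**Corollary 4.6.** *For $m\ge10^5$ and $0<\varepsilon\le10^{-6}$,*

$$0.49\cdot578^{\lfloor m/10^5\rfloor}\ \le\ S(m,\varepsilon)\ \le\ \big\lceil(10m)^{144m^2}\varepsilon^{-24m}\big\rceil .$$

*Proof.* The upper bound is theorem 4.1. For the lower bound, apply theorem 3.3 with $k=\lfloor m/10^5\rfloor$. As $L(D)\le V$, a gap of at most $10^{-6}$ forces $|D|\ge0.49\,T_k$. $\square$

## 5 Conclusions

We have determined how far stage-aggregation can be pushed for normalized programs with deterministic constraints and Markov martingale data, up to a polynomial gap in the exponent. If the width is at most a small constant times $\sqrt{\log T/\log\log T}$, any fixed accuracy is attained with $\sqrt T$ dates once $T$ is large. If the width is a large constant times $\log T$, it may be impossible to discard two percent of the dates without a constant loss.

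In the hard instances, the data enter the cost only on the last date, which every schedule retains. The whole loss is therefore due to late information, and it cannot be detected by comparing the cost coefficients of the original and the aggregated program.

Some questions remain open. We do not know whether $\log S(m,\varepsilon)$ is closer to $m$ or to $m^2$, or whether the exponent of $1/\varepsilon$ must grow with $m$. Our schedules are fixed in advance, as in [8], and we have not studied dates that depend on the observed data. Finally, the martingale of theorem 3.3 carries information in very small differences between its values. A smoothness condition on the transition kernels might serve as a substitute for bounded width.

## A Variation of Narrow Markov Chains

We prove proposition 4.3 by removing one state per date at a time. Some growth in $T$ is unavoidable, since a bounded martingale with four values per date can have infinite expected variation [5].

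A *stopped chain* is a Markov chain on finitely many time-stamped sites. It starts at a root, advances one unit of time per step, and stops on reaching an *exit*. The sites other than the root and the exits are *inner*. Let $\mu(z)$ be the probability of visiting $z$, and let $\delta\le1$ be a pseudometric on the exits.

For an inner site $z$, run two independent copies from $z$, with exits $X$ and $X'$. Set

$$\psi(z)=E\big[\delta(X,X')\,1_{\{\text{the copies share no inner site after }z\}}\big],\qquad Q=\sum_{z\text{ inner}}\mu(z)\psi(z).$$

Let $H=E\delta(X,X')$ for two independent copies started at the root.

**Proposition A.1.** *Suppose that inner sites occur at no more than $T$ times, with at most $k\le m$ of them at each time. For an integer $h\ge1$, put $\kappa=1+4mh$ and $\beta_k=\kappa^k(2T+2)^k2^{-h}$. Then $H+Q\le\kappa^kH+\beta_k$.*

*Proof.* For $k=0$ we have $Q=0$. Let $k\ge1$. At each time $t$ that has inner sites, mark one of them, $z_t$, with the largest $\mu$.

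Starting from the root $o$ or from a marked site, stop the chain at the next marked site or exit. These *excursions* are stopped chains with at most $k-1$ inner sites per time.

To define a pseudometric on their exits, draw one excursion independently from each marked site. Following these excursions leads from any marked site or exit $x$ to an original exit $\Gamma(x)$. Put

$$\delta^+(x,x')=E\,\delta\big(\Gamma(x),\Gamma(x')\big).$$

Two such routes are independent until they share a marked site, and they coincide afterwards. Hence $\delta^+(x,x')$ is the mean of $\delta(X,X')$ for independent copies from $x$ and $x'$, with the integrand set to zero if they share a marked site.

Write $H^+(y)$, $Q^+(y)$ and $\psi^+$ for the quantities belonging to the excursion from $y$. Then

$$H^+(y)=E\big[\delta(X,X')\,1_{\{\text{two independent copies from }y\text{ share no later marked site}\}}\big].$$

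It follows that $H^+(o)\le H$, that $\psi(z_t)\le H^+(z_t)$, and that $\psi\le\psi^+$ on unmarked inner sites. Each visit to an unmarked inner site belongs to exactly one excursion, so

$$Q\le Q^+(o)+\sum_t\mu(z_t)\big(H^+(z_t)+Q^+(z_t)\big).$$

The induction hypothesis now yields

$$H+Q\le\kappa^{k-1}\Big(H+\sum_t\mu(z_t)H^+(z_t)\Big)+(T+1)\beta_{k-1}. \tag{A.1}$$

To bound the sum, let $s_t$ be the probability of being at an inner site at time $t$. It is nonincreasing. For $i=1,\dots,h$, let $I_i$ be the set of times with $2^{-i}<s_t\le2^{1-i}$. If $I_i$ is nonempty, let $\tau$ be its first element and put $s=s_\tau$.

Consider two independent copies from the root, each conditioned on being at an inner site at time $\tau$. The events that their last shared marked site is $z_t$ are disjoint. Hence

$$\sum_{t\in I_i}\Big(\frac{\mu(z_t)}s\Big)^2H^+(z_t)\le E\big[\delta(X,X')\mid\text{both inner at time }\tau\big]\le\frac{2H}s .$$

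The last step uses the triangle inequality through the exit of a third, unconditioned copy. For $t\in I_i$ we have $\mu(z_t)\ge s_t/m\ge s/(2m)$. Thus

$$\sum_{t\in I_i}\mu(z_t)H^+(z_t)\le4mH .$$

The times with $s_t\le2^{-h}$ contribute at most $T2^{-h}$. Substitution into (A.1) gives

$$H+Q\le\kappa^kH+\kappa^{k-1}T2^{-h}+(T+1)\beta_{k-1}\le\kappa^kH+\beta_k .\qquad\square$$

*Proof of proposition 4.3.* Add a root before date $0$. Regard the states on dates $0,\dots,T-1$ as inner sites and those on date $T$ as exits, with the discrete metric.

By backward induction, using the independent coupling, $\rho_t(z,z')$ is at most the probability that independent copies from $z$ and $z'$ differ on all dates $t,\dots,T$. Therefore $\ell_t\le E\psi(Z_{t-1})$, and $\Phi(T)\le Q$.

Apply proposition A.1 with $k=m$ and $h=\lceil m\log_2(2T+2)\rceil$. As $H\le1$, we get $Q\le2\kappa^m$. For $T\ge2$ we have $\kappa\le17m^2\log_2T$, and the claim follows. $\square$
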